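# On the Number of New Variables in Linearizations of Hyperbolic 0–1 Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer linear reformulations of hyperbolic (fractional) 0–1 programs that reproduce the objective at every 0–1 point. We exhibit a single ratio in $n$ binary variables for which every such reformulation with $N\ge n$ inequalities needs $\Omega(n/\log N)$ new variables. These variables may be continuous, binary or unbounded integer, and the coefficients may be arbitrary reals. For $n^2\le N\le 2^n$ the bound is tight up to a constant factor. If coefficients of exponential length are allowed, it is also the worst-case bound for any number of ratios with integer data. The main tool concerns mixed-integer programs with $d$ variables and $N$ inequalities whose right-hand side is affine in $x\in\{0,1\}^n$. We prove that their optimal value, if always attained, has at most $N^{2d}(n+d)^{O(d)}$ affine pieces, regardless of the size of the coefficients.

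**Key words:** hyperbolic 0–1 programming, linearization, lower bounds, parametric integer programming, flatness theorem

## 1. Introduction

Let $\mathbb B^n=\{0,1\}^n$. The *multiple-ratio hyperbolic 0–1 programming problem* is

$$\max_{x\in\mathbb B^n} f(x)=\sum_{j=1}^m\frac{a_{j0}+\sum_{i=1}^n a_{ji}x_i}{b_{j0}+\sum_{i=1}^n b_{ji}x_i},\tag{1}$$

where the denominators are positive on $\mathbb B^n$. Applications and algorithms are surveyed in [3].

A standard approach to (1) introduces new variables and passes to a mixed-integer linear program. We call a *linearization* of $f$, with $d\geq1$ new variables and $N\geq1$ inequalities, a representation

$$f(x)=\max\{c_0(x)+c^Tw:\ g(x)+Aw\ge0,\ w\in\mathbb Z^\ell\times\mathbb R^{d-\ell}\}\quad\text{for all }x\in\mathbb B^n.\tag{2}$$

Here $A$ is an $N\times d$ matrix, $c_0$ and $g$ are affine, all data are real, and the maximum is attained. Equality at every $x$ means that the reformulation remains valid when side constraints on $x$ are added. The linearization is *mixed 0–1* if its integer variables are binary.

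The linearizations of Li [12] and Wu [17] use about $mn$ new variables and $4mn$ inequalities. Prokopyev, Meneses, Oliveira and Pardalos [14, Theorem 10] halve the number of variables, without adding inequalities, by treating the $x_i$ in pairs. They observe that larger groups save more variables but require exponentially many inequalities. For integer coefficients of magnitude at most $W$, Borrero, Gillen and Prokopyev [2] use new binary variables to obtain $O(m\log(nW))$ variables and inequalities.

We ask how far such savings can go. Our main example is

$$\varphi_n(x)=\frac1{1+\nu(x)},\qquad \nu(x)=\sum_{i=1}^n2^{i-1}x_i.\tag{3}$$

We prove the following, where $C$ is an absolute constant.

(a) Every linearization of $\varphi_n$ with $d\le n$ has $N\ge2^{n/(2d)}/n^C$. Thus polynomially many inequalities force $\Omega(n/\log n)$ new variables.

(b) If moreover $A$ has integer entries of magnitude at most $2^L$, with $L\geq 1$, then $N\ge2^{n/d}/(Ln^C)$. For polynomial $L$, no linearization of $\varphi_n$ therefore improves on grouping by more than a polynomial factor in $N$.

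(c) The bound $d=\Omega(n/\log N)$, for $N\geq n$, also holds for certain sums of $\Theta(n/\log n)$ ratios with integer coefficients of magnitude $O(n^2)$.

(d) For $n^2\le N\le2^n$, the worst-case number of new variables needed for (1) with integer data is $\Theta(n/\log N)$, for every $m$. For general $m$ the upper bound uses coefficients of exponential length.

Earlier lower bounds concern other models. Jeroslow [6] and Kaibel and Weltge [7] allow no new variables, and Walter [16] allows only binary ones. The results of [4, 13] count all integer variables of a formulation, whereas in (2) the $n$ original binary variables are free of charge.

For mixed 0–1 linearizations, a count of dual vertices suffices (Section 3.4). The difficulty lies in unbounded integer variables. The closest work known to us is that of Kannan [8] and of Eisenbrand and Shmonin [5] on parametric integer programs. They partition the space of right-hand sides into regions with short lists of candidate solutions. The bound on the number of regions in [5, Theorem 4.1] depends on the encoding length of $A$ and is at least doubly exponential in $d$. For right-hand sides in an affine image of $\mathbb B^n$, we obtain a bound whose exponent is linear in $d$ and which does not depend on the coefficients.

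Section 2 proves this structural result. Section 3 derives the lower bounds, Section 4 gives matching constructions, and Section 5 lists what remains open.

## 2. Affine pieces of the optimal value

For $X\subseteq\mathbb B^n$, let $\kappa(f,X)$ be the least number of parts in a partition of $X$ such that $f$ agrees with an affine function on each part. The parts may be arbitrary sets. Put $\kappa(f)=\kappa(f,\mathbb B^n)$. All constants hidden in asymptotic notation are absolute.

### 2.1. Auxiliary results.

We use the flatness theorem in the following form.

**Theorem 1** [9]. *There is a constant $C_0$ such that, for every compact convex body $K\subset\mathbb R^k$ without integer points, some nonzero $\pi\in\mathbb Z^k$ satisfies $\max_{y\in K}\pi^Ty-\min_{y\in K}\pi^Ty\le C_0k^2$.*

Let $\tau$ be the largest integer $t$ with $2^t\le(t+1)^{n+1}$. Then $\tau=O(n\log(n+1))$.

**Lemma 1.** *For any $x^1,\dots,x^{\tau+1}\in\mathbb B^n$ there is a nonzero $\lambda\in\{0,\pm1\}^{\tau+1}$ such that $\sum_j\lambda_jh(x^j)=0$ for every affine $h$.*

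*Proof.* Put $t=\tau+1$. The $2^t$ subset sums of the vectors $(1,x^j)$ lie in $\{0,\dots,t\}^{n+1}$, so two of them coincide. Subtract them. □

The *scale* of a nonzero real $t$ is the integral power of two $\sigma$ with $\sigma\le|t|<2\sigma$. The next statement is a form of a lemma of Goemans (see [15]).

**Lemma 2.** *The nonzero values of an affine function on $\mathbb B^n$ have at most $2\tau$ scales.*

*Proof.* Otherwise, taking every second scale gives $\tau+1$ values, each more than twice the preceding one in magnitude. No nontrivial signed sum of them vanishes, contrary to Lemma 1. □

A *basis* of a matrix $A$ of full column rank is a set $B$ of row indices for which $A_B$ is square and nonsingular. Given $B$, put

$$\Gamma=AA_B^{-1},\qquad r(x)=g(x)-\Gamma g_B(x),$$

with the columns of $\Gamma$ indexed by $B$. Then $r$ is affine and $r_B=0$. Every slack vector $p=g(x)+Aw$ satisfies

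$$p=r(x)+\Gamma p_B.\tag{4}$$

**Lemma 3.** *For every vector $p>0$ there is a basis $B$ with $|\Gamma_{li}|p_i\le p_l$ for all $l$ and all $i\in B$.*

*Proof.* Maximize $|\det A_B|/\prod_{i\in B}p_i$. By Cramer's rule, replacing $i$ by $l$ multiplies this quantity by $|\Gamma_{li}|p_i/p_l$. □

Finally, suppose that all variables are integer and that the polyhedra $\{w:g(x)+Aw\ge0\}$, $x\in X$, are nonempty and bounded. Adding a sufficiently small positive constant to each component of $g$ creates no new integer solutions. For such programs we may therefore assume that all slacks of integer solutions are positive.

### 2.2. Programs with $d+1$ inequalities.

As in [8, 11], we eliminate variables along flat directions. Such a direction depends on the shape of the feasible region, which varies with $x$. Recording the whole shape after every elimination would be too costly. Instead we record the size of each slack at most once, and only when it is needed. We maintain a suitable basis by determinant-increasing exchanges, as in [10].

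**Proposition 1.** *Let $A$ be a $(d+1)\times d$ matrix of rank $d$ and let $g$ be affine. Suppose that for every $x\in X\subseteq\mathbb B^n$,*

$$f(x)=\max\{c^Tw:\ g(x)+Aw\ge0,\ w\in\mathbb Z^d\},$$

*and some optimal solution has slack vector $p(x)>0$. Then $\kappa(f,X)\le(n+d)^{O(d)}$.*

*Proof.* Put $D=d+1$ and $\eta=1/(2D^3)$. We partition $X$ by a tree, keeping the vectors $p(x)\in\mathbb R^D$ fixed throughout. Each node carries a nonempty set $Y\subseteq X$ and the following data.

- A representation on $Y$ of the form
$$f(x)=\max\{c_0(x)+c^Tw:\ g(x)+Aw\ge0,\ w\in\mathbb Z^k\},$$
where $A$ is $D\times k$ of rank $k$, together with optimal solutions $w(x)$ whose slack vectors are $p(x)$.
- A basis $B$ of $A$, with the associated $\Gamma$ and $r$.
- A set $F$ of *recorded* indices and numbers $t_i>0$ such that $t_i\le p_i(x)\le(1+\eta)t_i$ for all $i\in F$ and $x\in Y$.

A node with $c=0$, including one with $k=0$, is a leaf. On its set $f$ is affine.

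For $x\in Y$ let $\tilde A=\operatorname{diag}(p(x))^{-1}A$, and define the potential

$$\mu(x)=\frac{(\det\tilde A_B)^2}{\det(\tilde A^T\tilde A)}.$$

Empty determinants equal $1$. The potential depends only on $B$ and the column space of $\tilde A$. By the Cauchy–Binet formula, its values over all bases sum to $1$. The initial matrix has at most $D$ bases, so we can begin with at most $D$ nodes, each having $F=\emptyset$ and $\mu\ge1/D$.

Consider a node with $c\ne0$. The *critical numbers* of an index $i\notin F$ are the scales of $r_i$ on $\mathbb B^n$ and, if $i\in B$, the numbers $t_l/|\Gamma_{li}|$ with $l\in F$ and $\Gamma_{li}\ne0$. By Lemma 2 there are at most $2\tau+D$ of them. Assign each $x\in Y$ to a child by the first applicable rule below.

**Exchange.** Suppose that $|\Gamma_{li}|p_i(x)>Dp_l(x)$ for some $l$ and some $i\in B$. Send $x$ to a child in which $l$ replaces $i$ in $B$. This multiplies $\mu(x)$ by more than $D^2$. There are at most $D^2$ such children.

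**Recording.** Suppose that $\eta z\le p_i(x)\le z/\eta$ for some $i\notin F$ and some critical number $z$ of $i$. Cover $[\eta z,z/\eta]$ by $O(\eta^{-1}\log\eta^{-1})$ intervals $[t,(1+\eta)t]$, and choose one containing $p_i(x)$. Send $x$ to a child in which $i$ is added to $F$ with $t_i=t$. There are $(n+d)^{O(1)}$ such children.

**Elimination.** Let $Z$ be the set of remaining points, and assume that it is nonempty. We show that one flat direction serves all of $Z$.

Put $u_l=\max_{x\in Z}p_l(x)$. No exchange applies on $Z$, so by (4),

$$|\Gamma_{li}|p_i(x)\le Dp_l(x),\qquad |r_l(x)|\le(1+kD)p_l(x)\le D^2u_l\qquad(x\in Z).\tag{5}$$

We claim that

$$|r_l(x)-r_l(x')|\le D^2\eta u_l=\frac{u_l}{2D}\qquad\text{for all }x,x'\in Z\text{ and all }l.\tag{6}$$

First let $l\notin F$, and suppose that $r_l(x)\ne0$ has scale $\sigma$. By (5), $u_l\ge\sigma/D^2\ge\eta\sigma$. Recording does not apply to the point at which $u_l$ is attained, so $u_l>\sigma/\eta$. Hence $|r_l(x)|<2\eta u_l$ throughout $Z$. This gives (6), since $D^2\ge4$.

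Next let $l\in F$. We bound the variation over $Z$ of each term in $r_l=p_l-\sum_{i\in B}\Gamma_{li}p_i$.

- The term $p_l$ varies by at most $\eta t_l\le\eta u_l$.
- For $i\in B\cap F$, the term $\Gamma_{li}p_i$ varies by at most $\eta|\Gamma_{li}|t_i\le\eta Du_l$, by (5).
- For $i\in B\setminus F$ with $\Gamma_{li}\ne0$, the number $z=t_l/|\Gamma_{li}|$ is critical. By (5), $p_i(x)\le D(1+\eta)z\le z/\eta$. Since recording does not apply, $0<p_i(x)<\eta z$. So this term varies by at most $\eta u_l$.

The total is at most $(1+kD)\eta u_l$, which proves (6).

Give $\mathbb R^k$ the norm $\|y\|=\max_l|(Ay)_l|/u_l$, with dual norm $\|\cdot\|_*$. Put

$$a(x)=A_B^{-1}g_B(x),\qquad y(x)=w(x)+a(x)=A_B^{-1}p_B(x).$$

In the coordinates $y=w+a(x)$ the constraints read $r(x)+Ay\ge0$. By (5), $\|y(x)\|\le D^2$ on $Z$.

Choose $x^1,\dots,x^D\in Z$ with $p_l(x^l)=u_l$. Let $\bar y$ be the average of the $y(x^l)$, and let $x^0$ be one of these points that minimizes $c^Ty(x^l)$. Then $c^T\bar y\ge c^Ty(x^0)$, and (6) gives

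$$r(x^0)+A\bar y=\frac1D\sum_{l=1}^D\bigl(p(x^l)+r(x^0)-r(x^l)\bigr)\ge\frac uD-\frac u{2D}=\frac u{2D}.$$

Thus every $y$ with $\|y-\bar y\|\le1/(2D)$ satisfies the constraints for $x^0$.

Choose $v$ with $\|v\|=1$ and $c^Tv=\|c\|_*>0$. Let $K$ be the ball of radius $1/(6D)$ centered at $\bar y+v/(3D)$. Every $y\in K$ satisfies the constraints for $x^0$ and has $c^Ty>c^Ty(x^0)$. Since $w(x^0)$ is optimal, $K-a(x^0)$ contains no integer point. Theorem 1 yields a nonzero integer vector $\pi$ with $\|\pi\|_*\le3C_0D^3$, and we may take its entries to be relatively prime. Consequently,

$$|\pi^Tw(x)+\pi^Ta(x)|\le3C_0D^5\qquad(x\in Z).$$

Round the $n+1$ coefficients of $-\pi^Ta(x)$ to integers, obtaining an affine function $h$. The integer $\pi^Tw(x)-h(x)$ takes $O(D^5+n)$ values on $Z$. Split $Z$ according to its value $j$.

Choose $w^0\in\mathbb Z^k$ with $\pi^Tw^0=1$, and a matrix $U$ whose columns form a basis of the lattice $\{w\in\mathbb Z^k:\pi^Tw=0\}$. On part $j$, substitute

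$$w=(h(x)+j)w^0+Uw',\qquad w'\in\mathbb Z^{k-1}.$$

This restricts the integer program and retains $w(x)$. Hence it preserves $f(x)$ and $p(x)$. The new matrix is $AU$, and the new $g$ and $c_0$ are affine.

It remains to choose a new basis. For a given $x$, take a matrix $Q$ whose columns form an orthonormal basis of the column space of $\tilde A$. Choose it so that its first $k-1$ columns, denoted by $Q'$, span the column space of $\tilde AU$. Expanding along the last column and applying the Cauchy–Schwarz inequality gives

$$\mu(x)=(\det Q_B)^2\le\sum_{i\in B}(\det Q'_{B\setminus\{i\}})^2.$$

So some $B\setminus\{i\}$ is a basis of $AU$ with potential at least $\mu(x)/D$. Split further according to $i$. This creates $(n+d)^{O(1)}$ children in all.

**Size of the tree.** The path of a point contains at most $d$ eliminations and at most $D$ recordings. If it contains $E$ exchanges, then $1\ge\mu\ge D^{2E-d-1}$, so $E\le D/2$. The depth is therefore at most $3D$. Each node has $(n+d)^{O(1)}$ children, so there are $(n+d)^{O(d)}$ leaves. □

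### 2.3. The general case.

**Theorem 2.** *If $f:\mathbb B^n\to\mathbb R$ has a linearization (2) with $d$ new variables and $N$ inequalities, then*

$$\kappa(f)\le N^{2d}(n+d)^{O(d)}.$$

*Proof.* We may assume that $c_0=0$. Choose an optimal solution for each $x$, and add $2d$ bounds $\pm w_i\le R$ satisfied by all these solutions. The polyhedra are now bounded and have $N'=N+2d$ inequalities.

*Removing continuous variables.* Let $\alpha$ be the largest $\ell_1$-norm of a row of $A$. For a positive integer $q$, restrict the continuous variables to multiples of $1/q$, and add $\alpha/q$ to each component of $g$. Call the resulting optimal value $f_q$. Rounding an optimal solution shows that $\liminf f_q\ge f$, and compactness shows that $\limsup f_q\le f$.

A common bound on the numbers $\kappa(f_q)$ also bounds $\kappa(f)$. Indeed, infinitely many $q$ share a partition, and on each part the restrictions of affine functions form a closed linear space. After rescaling, we may thus assume that all variables are integer. We may also assume that the chosen optimal solutions $w(x)$ have slacks $p(x)>0$.

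*Passing to a simplex.* Split $\mathbb B^n$ into at most $(N')^d$ classes, according to a basis $B$ supplied by Lemma 3 for $p(x)$. Fix one class and use the coordinates $y=g_B(x)+A_Bw$. By (4), the feasible polytope is

$$P_x=\{y\in\mathbb R^d:\ r(x)+\Gamma y\ge0\},$$

and $|r_l(x)|\le(d+1)p_l(x)$.

If $r_l(x)$ has scale $\sigma$, round it down to a multiple of $\sigma/(d+1)$ and call the result $\rho_l(x)$. If $r_l(x)=0$, put $\rho_l(x)=0$. Then $0\le r_l(x)-\rho_l(x)<p_l(x)$. Therefore

$$K_x=\{y:\ \rho(x)+\Gamma y\ge0\}$$

is contained in $P_x$ and has $p_B(x)$ in its interior.

By Lemma 2, each $\rho_l$ takes at most $8\tau(d+1)$ values. Hence all the $K_x$ are bounded by hyperplanes from a single arrangement of $H\le8\tau(d+1)N'$ hyperplanes. Each $K_x$ is a union of bounded closed $d$-dimensional cells of this arrangement.

Subdivide these cells barycentrically. The resulting simplices correspond to chains of faces $F_0\subset\dots\subset F_d$ with $\dim F_i=i$. To count the chains, specify for each $i\ge1$ a hyperplane containing $F_{i-1}$ but not $F_i$, and the side of it on which $F_i$ lies. The hyperplanes determine the affine hulls of all the faces, and hence $F_0$. The sides then determine $F_1,\dots,F_d$ in turn. So there are at most $(2H)^d$ simplices.

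Split the class according to a simplex $T$ with $p_B(x)\in T\subseteq K_x$. Since $K_x\subseteq P_x$, on each new class we have

$$f(x)=\max\{c^Tw:\ g_B(x)+A_Bw\in T,\ w\in\mathbb Z^d\}.$$

This is a bounded program with $d+1$ inequalities. After making its slacks positive, we can apply Proposition 1. Altogether,

$$\kappa(f)\le(N')^d(2H)^d(n+d)^{O(d)}\le N^{2d}(n+d)^{O(d)},$$

because $N'\le(2d+1)N$. □

## 3. Lower bounds

From now on $n\ge2$. We use Chebyshev's elementary estimate that at least $2^s/(2s)$ primes are at most $2^s$, for every integer $s\geq1$.

### 3.1. A single ratio.

Call $x$ a *prime point* if $1+\nu(x)$ is prime. There are at least $2^n/(2n)$ prime points. No nontrivial signed sum of reciprocals of distinct primes vanishes. By Lemma 1, an affine function thus agrees with $\varphi_n$ on at most $\tau$ prime points, and

$$\kappa(\varphi_n)\ge\frac{2^n}{2n\tau}.\tag{7}$$

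**Theorem 3.** *There is an absolute constant $C$ such that every linearization of $\varphi_n$ with $d\le n$ satisfies*

$$N\ge2^{n/(2d)}/n^C.$$

*In particular, every linearization of $\varphi_n$ with at most $N$ inequalities, where $N\ge n$, has $\Omega(n/\log N)$ new variables.*

*Proof.* Theorem 2 and (7) give $N^{2d}n^{O(d)}\ge2^n/(2n\tau)$. Take the $2d$-th root. The last assertion follows by taking logarithms, and is immediate when $d>n$. □

The example is not exceptional. For each $m$, the same bound holds for Lebesgue-almost all real coefficients in (1). To see this, fix a nonzero $\lambda\in\{0,\pm1\}^{\mathbb B^n}$. The sum $\sum_x\lambda_xf(x)$ is a rational function of the coefficients. It is not identically zero, as the choice $f(x)=1/(t+\nu(x))$ with $t>0$ transcendental shows. Outside a null set none of these finitely many sums vanishes, and then $\kappa(f)\ge2^n/\tau$.

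### 3.2. Linearizations with bounded coefficients.

The factor $2$ in the exponent can be removed if the entries of $A$ are not too long.

**Theorem 4.** *There is an absolute constant $C$ with the following property. If a linearization of $\varphi_n$ has $d\le n$, and $A$ has integer entries of magnitude at most $2^L$ with $L\ge1$, then*

$$N\ge2^{n/d}/(Ln^C).$$

*The other data may be arbitrary reals, and the integer variables may be unbounded.*

*Proof.* Add bounds as in Theorem 2, obtaining $N'=N+2d$ inequalities. Let $w(x)=(v(x),z(x))$ be the lexicographically largest optimal solution, where $v(x)\in\mathbb Z^\ell$. It is not the midpoint of two distinct feasible solutions. In particular, $z(x)$ is a vertex of the polytope obtained by fixing $v(x)$, so it is determined by $d-\ell$ tight inequalities.

Classify the points by these inequalities. On each class, impose them as equations and eliminate $z$. Clearing the determinant gives a bounded system

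$$g'(x)+A'v\ge0,\qquad v\in\mathbb Z^\ell,$$

where $g'$ is affine and the nonzero entries of $A'$ are, up to sign, minors of $A$. The objective is affine in $(x,v)$.

Put $p(x)=\lfloor g'(x)\rfloor+A'v(x)+\mathbf 1$, a positive integer vector. If an integer vector $\delta$ satisfies $|A'\delta|<p(x)$ componentwise, then both $v(x)\pm\delta$ are feasible, so $\delta=0$. Choose a basis $B$ of $A'$ by Lemma 3 for $p(x)$. It follows that

$$\delta\in\mathbb Z^\ell,\quad |A'_i\delta|<p_i(x)/d\ \text{ for all }i\in B\quad\Longrightarrow\quad\delta=0.\tag{8}$$

Applying (8) to the columns of the adjugate of $A'_B$ gives

$$1\le p_i(x)\le d\,|\det A'_B|\le2^{O(n^3L)}\qquad(i\in B).$$

Put $\eta=1/(2d(\tau+1))$, and let $h_i$ be obtained from $g'_i$ by rounding its coefficients down. Refine the classes according to $B$ and, for each $i\in B$, according to the integers

$$\lfloor\log_{1+\eta}p_i(x)\rfloor\qquad\text{and}\qquad\lfloor g'_i(x)\rfloor-h_i(x)\in\{0,\dots,n\}.$$

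There are at most $(N'Ln^{O(1)})^d$ classes in all. On each class and for each $i\in B$, the function $p_i(x)-A'_iv(x)$ is affine, and $p_i(x)$ lies in a fixed interval $[t_i,(1+\eta)t_i]$.

Suppose that a class contains $\tau+1$ prime points $x^j$. Take $\lambda$ from Lemma 1 and put $\delta=\sum_j\lambda_jv(x^j)$. For $i\in B$,

$$|A'_i\delta|=\Big|\sum_j\lambda_j\bigl(p_i(x^j)-t_i\bigr)\Big|\le(\tau+1)\eta t_i<p_i(x^1)/d.$$

By (8), $\delta=0$. Hence $\sum_j\lambda_j\varphi_n(x^j)=0$, which is impossible. So there are at least $2^n/(2n\tau)$ classes. The result follows, since $N'\le3nN$. □

### 3.3. Multiple ratios with small coefficients.

The coefficients of $\varphi_n$ have up to $n$ bits. In view of [2], a single ratio needs large coefficients to obey such a lower bound. A sum of ratios does not.

**Theorem 5.** *Let $m,q$ be positive integers, let $n=3mq$, and suppose that $2^q\ge3n$. There is a function $f$ of the form (1), with nonnegative integer coefficients smaller than $4^q$, such that $\kappa(f)\ge2^{n/24}$. Every linearization of $f$ with $N\ge n$ inequalities has $\Omega(n/\log N)$ new variables.*

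For $q\ge6$ and $m=\lfloor2^q/(9q)\rfloor$, this gives $m=\Theta(n/\log n)$ ratios with coefficients below $36n^2$.

*Proof.* Using disjoint sets of $q$ and $2q$ variables, encode in binary the integers $u_j\in[0,2^q-1]$ and $v_j\in[1,4^q]$, for $j=1,\dots,m$. Put

$$f=\sum_{j=1}^m u_j/v_j.$$

Since $2^q\ge9mq\ge4q(m+1)$, at least $(m+1)2^q$ primes are at most $4^q$. Choose disjoint sets $P_1,\dots,P_m$, each consisting of $2^q$ primes in $(2^q,4^q]$. Let $X$ be the set of points with $v_j\in P_j$ for all $j$.

Suppose that an affine function agrees with $f$ on a fraction $\beta$ of $X$. Choose $(u,v)$ and $(u',v')$ independently and uniformly from $X$. By two applications of the Cauchy–Schwarz inequality, agreement holds at all four points $(u,v),(u,v'),(u',v),(u',v')$ with probability at least $\beta^4$. In that event,

$$\sum_{j=1}^m(u_j-u'_j)\Big(\frac1{v_j}-\frac1{v'_j}\Big)=0.$$

This forces $u_j=u'_j$ or $v_j=v'_j$ for every $j$. Otherwise the prime $v_j$ would occur in exactly one denominator, with a numerator not divisible by it.

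Thus $\beta^4\le(2\cdot2^{-q})^m$, and $\kappa(f)\ge2^{m(q-1)/4}\ge2^{n/24}$. Theorem 2 gives the last assertion. □

### 3.4. Mixed 0–1 linearizations.

In the mixed 0–1 case, a standard count gives explicit constants. Fix the $\ell$ new binary variables. The feasible region of the dual of the remaining linear program depends neither on them nor on $x$. Each of its vertices is determined by its support, which has size at most $d-\ell$. Therefore

$$\kappa(f)\le2^\ell\sum_{i=0}^{d-\ell}\binom Ni.\tag{9}$$

In particular, $N+\ell\ge mq/8$ for the functions of Theorem 5. On these instances, the $O(mq)$ variables and inequalities of [2] are optimal in total, up to a constant factor, among mixed 0–1 linearizations.

If $t=d/N\le1/2$, the right-hand side of (9) is at most $t^{-d}(1+t)^N\le(eN/d)^d$. For $\varphi_n$ we obtain

$$(eN/d)^d\ge\frac{2^n}{2n\tau}.\tag{10}$$

## 4. Matching linearizations

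For $G\subseteq\{1,\dots,n\}$ and $\xi\in\{0,1\}^G$, let $\Delta(x,\xi)$ be the Hamming distance between $x_G$ and $\xi$. It is affine in $x$ on $\mathbb B^n$.

**Grouping.** The first construction is a one-sided version of the scheme suggested in [14, Section 4].

**Proposition 2.** *For $1\le d\le n$, every single ratio $f(x)=a(x)/b(x)$ with positive denominator has a linearization with $d$ continuous variables and at most $d\,2^{\lceil n/d\rceil}$ inequalities.*

*Proof.* Divide the variables into groups $G_1,\dots,G_d$ of size at most $\lceil n/d\rceil$. Write $b(x)=\sum_j\beta_j(x_{G_j})$, placing the constant term in $\beta_d$. Introduce $y,z_1,\dots,z_{d-1}$, and let $z_d$ stand for $a(x)-\sum_{j<d}z_j$. Maximize $y$ subject to

$$z_j\ge\beta_j(\xi)y-K\Delta(x,\xi)\qquad(j=1,\dots,d;\ \xi\in\{0,1\}^{G_j}).$$

Summing the inequalities with $\xi=x_{G_j}$ gives $y\le f(x)$. The choice $y=f(x)$, $z_j=\beta_j(x_{G_j})y$ is feasible when $K\ge\max|f|\cdot\sum_i|b_i|$. □

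For $\varphi_n$ the matrix $A$ of this linearization has integer entries of magnitude at most $2^n$. So Theorem 4 with $L=n$ is tight up to a polynomial factor for every $d\le n$.

**Example.** The pairing technique of [14] linearizes $\varphi_n$ with $n/2+O(1)$ variables and $4n+O(1)$ inequalities. Within the same budget of inequalities, Proposition 2 needs only $\lceil n/4\rceil$ variables. On the other hand, $0.16\log_2(25e)<1$. By (10), for large $n$ no mixed 0–1 linearization within this budget has at most $0.16n$ new variables.

**Any number of ratios.** The second construction combines grouping with the familiar device of storing a table in the digits of one coefficient (see, for example, [1]).

**Proposition 3.** *For $1\le k\le n$, every $f:\mathbb B^n\to\mathbb Q$ has a linearization with $k$ continuous variables, two integer variables and at most $2k\,2^{\lceil n/k\rceil}+4$ inequalities. Its coefficients may have length exponential in $n$.*

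*Proof.* After a positive scaling and a shift, $f$ takes values in $\{0,\dots,M-1\}$ for some $M\ge2$. Put $T=\sum_xf(x)M^{\nu(x)}$. Divide the variables into $k$ groups as before, and write $\nu(x)=\sum_j\nu_j(x_{G_j})$. With the constant $z_0=T$, impose

$$\bigl|z_j-M^{-\nu_j(\xi)}z_{j-1}\bigr|\le T\Delta(x,\xi)\qquad(j=1,\dots,k;\ \xi\in\{0,1\}^{G_j}).$$

The inequalities with $\xi=x_{G_j}$ determine all the $z_j$ and give $z_k=TM^{-\nu(x)}$. The other inequalities then hold, since both terms on the left lie in $[0,T]$.

We have $\lfloor z_k\rfloor\equiv f(x)\pmod M$, and the fractional part of $z_k$ is at most $1-M^{-2^n}$. Introduce integers $u,v$ with

$$0\le u\le M-1,\qquad0\le z_k-Mv-u\le1-M^{-2^n}.$$

This system is feasible and forces $u=f(x)$. Take $u$ as the objective. □

**Theorem 6.** *Let $n$ be sufficiently large, $m\ge1$ and $n^2\le N\le2^n$. Consider the functions (1) with integer data and their linearizations with at most $N$ inequalities and unrestricted coefficients. The number of new variables required in the worst case is $\Theta(n/\log N)$, with constants independent of $m$.*

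*Proof.* For the lower bound, add $m-1$ zero ratios to $\varphi_n$ and apply Theorem 3. For the upper bound, put $s=\lfloor\log_2(N/(4n))\rfloor\ge\frac12\log_2N-3$. Proposition 3 with $k=\lceil n/s\rceil$ gives at most $N/2+4\le N$ inequalities and $k+2=O(n/\log N)$ variables. □

## 5. Concluding Remarks

With polynomially many inequalities, grouping reduces the number of new variables for a single ratio to $O(n/\log n)$. We have shown that in the worst case no linearization does asymptotically better, even with unbounded integer variables and arbitrary real coefficients. Theorem 2 does not use the fractional form of the objective, so it gives lower bounds for any pseudo-Boolean function that needs many affine pieces.

Two questions remain. We do not know whether the exponent $2d$ in Theorem 2 can be replaced by $d$. Also, Proposition 3 shows that our lower bound is optimal in the unrestricted model, but it is not a practical formulation. We have not determined how the required number of variables grows with $m$ when coefficients must have polynomial length.
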